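# Local density of thresholds and the complexity of lot sizing with all-units discounts

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which sets of threshold values make single-item lot sizing with all-units discounts tractable. The model has period-dependent price tables, linear holding costs and variable inventory bounds. It has no setup charges, order limits, backlogging or disposal. Define the *local density* of an instance as the largest number, over its positive thresholds $q$, of distinct sums of thresholds of size at least $q$ that lie in one half-open interval of length $q$. We give an exact algorithm that is polynomial in the input length and the local density, even when the set of all threshold sums is exponential.

For the converse, let thresholds be drawn, with repetition, from any fixed set of positive rationals. Assume that 3-SAT needs exponential-size circuits at all large sizes. Then the problem is polynomially solvable if and only if local density over that set is polynomially bounded in the encoding length. Thus Fibonacci thresholds are tractable, while, under the assumption, powers of $3/2$ are not. The reduction also gives NP-hardness with one positive threshold per period. Under the Exponential Time Hypothesis, it shows that the exponent of the running time must grow linearly with the number of distinct thresholds.

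## 1. Introduction

Under an all-units discount, a buyer who reaches a threshold pays the reduced price on every unit of the order. Optimal plans therefore contain runs of orders placed exactly at thresholds, and their inventory levels involve sums of thresholds. Papadopoulos (2026a) solves the problem with variable inventory bounds by dynamic programming over these sums. That paper observes that the thresholds $1,2,4,\dots,2^{n-1}$ make the construction exponential, and it leaves the complexity of period-dependent thresholds open.

We study the same model and ask which property of the threshold values decides tractability. The answer rests on one observation. An order of size $q$ can be merged into a cheaper order unless inventory between the two comes within $q$ of a bound. Thresholds of size $q$ therefore matter only in windows of width $q$, and only the sums that fall in one such window have to be told apart. When windows hold few sums, this gives a polynomial algorithm. When some window holds many, their differences can encode satisfiability, whatever their numerical values are.

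### 1.1. Related literature and positioning

The decomposition of a plan at inventory bounds goes back to Love (1973) and Swoveland (1975). With $m$ common breakpoints, Koca et al. (2014) treat piecewise-concave costs in $O(n^{2m+3})$ time. For piecewise-linear costs, Ou (2017) obtains $O(n^{m+2}\log n)$ and Papadopoulos (2026b) obtains $O(n^{m+2})$. For the present model, Papadopoulos (2026a) obtains $O_m(n^{m+2})$. One threshold with unlimited storage takes $O(n\log n)$ time (Papadopoulos, 2026c).

The closest general criterion is that of Mehiri et al. (2026), for lower and upper production bounds. They prove polynomial solvability when the bounds have bounded additive dimension, which makes the whole grid of sums polynomial. Powers of two are their example of an exponential grid. Our model has no upper production bounds. In exchange, our criterion admits exponential grids and, under a complexity hypothesis, is also necessary.

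Divisibility is known to help in knapsack problems (Verhaegh and Aarts, 1997), mixing sets (Conforti et al., 2008) and batch ordering (Akbalik and Rapine, 2013). Here it is one special case. NP-hardness is known for modified all-units costs (Chan et al., 2002) and for arbitrarily many breakpoints in a model with resale (Li et al., 2012). Those reductions are free to choose their thresholds, whereas ours works with any sufficiently dense collection that it is given.

We borrow several tools. The reductions in Section 2.1 and the device of moving whole orders are from Papadopoulos (2026a). Grouping real-valued states by the outcomes of comparisons follows the region construction of Alur and Dill (1994). Section 4 uses the greedy choice of a dissociated set (see Tao and Vu, 2006), the encoding of exact cover by sums (Karp, 1972), and a standard truth-setting cycle (Garey and Johnson, 1979).

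### 1.2. Results and organization

Section 2 defines the model and local density. Section 3 gives the exact algorithm, which needs no complexity assumption (Theorem 3.5). Section 4 turns any sufficiently dense threshold list into an encoding of exact cover. Section 5 combines the two into a classification under a circuit hypothesis (Theorem 5.1), applies it to examples, and derives the other lower bounds. Section 6 discusses limitations.

## 2. Model and preliminary reductions

### 2.1. Inventory and procurement

Period $t=1,\dots,n$ has demand $d_t\ge0$, inventory bound $B_t\ge0$ and holding cost $h_t\ge0$. Real orders $x_t\ge0$ must satisfy
$$I_0=0,\qquad I_t=I_{t-1}+x_t-d_t\in[0,B_t].$$
The tiers of period $t$ have thresholds $0=q_{t,0}<\dots<q_{t,m_t}$ and prices $p_{t,0}\ge\dots\ge p_{t,m_t}\ge0$. An order of size $x$ costs
$$f_t(x)=\min\{p_{t,i}\,x:\ q_{t,i}\le x\}.$$
We minimize $\sum_t(f_t(x_t)+h_tI_t)$, with $I_n$ either prescribed or free. Let $P\ge n$ be the total number of tiers.

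Free terminal inventory reduces to prescribed terminal inventory. It suffices to append a period with demand $B_n$, bound zero and one tier of price zero. We therefore assume that $I_n$ is prescribed.

Write $D_t=\sum_{i\le t}d_i$ and $Y_t=\sum_{i\le t}x_i$. The inventory constraints form a *corridor* $L_t\le Y_t\le U_t$ on the *boundaries* $t=0,\dots,n$. Here $L_t=D_t$ and $U_t=D_t+B_t$ for $0<t<n$, while $L_0=U_0=0$ and $L_n=U_n=D_n+I_n$.

A tier $e$ of period $t$, with threshold $q_e$ and price $p_e$, receives the adjusted price $c_e=p_e+\sum_{i\ge t}h_i$. A *plan* selects one tier $e$ in each period and a quantity $x_e\ge q_e$. Its cost is $\sum c_ex_e$, and its *orders* are the selected tiers with $x_e>0$. The least cost of a plan in the corridor equals the original optimum plus the constant $\sum_th_tD_t$.

### 2.2. Local density

The *threshold list* of an instance is the multiset of its positive thresholds. We assume that it is nonempty, since otherwise the problem is a linear program. Let its distinct values be $Q_1<\dots<Q_m$, with multiplicities $n_1,\dots,n_m$. Put
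$$S_j=\Big\{\sum_{i\ge j}z_iQ_i:\ z_i\in\{0,\dots,n_i\}\Big\},\qquad
\lambda=\max_{1\le j\le m}\ \max_{w\in\mathbb R}\ \big|S_j\cap[w,w+Q_j)\big|.$$
We call $\lambda$ the *local density* of the list. The list $1,2,\dots,2^{n-1}$ has $2^n$ sums and local density $1$.

### 2.3. Merging orders

The *margin* of a plan at boundary $t$ is $\min\{Y_t-L_t,\ U_t-Y_t\}$. Boundaries $0$ and $n$ have margin zero. Boundary $t$ lies *between* orders in periods $t'<t''$ if $t'\le t<t''$.

**Lemma 2.1 (Merging).** Some optimal plan has the following property. Let $a<b$ be consecutive boundaries of margin zero. If periods $a+1,\dots,b$ contain orders, one of them can be designated as the *lead* so that:

1. every other order $e$ in these periods has $x_e=q_e$;
2. any two of these orders include a non-lead order $e$ such that some boundary between the two has margin less than $q_e$.

*Proof.* Give the tiers distinct integer ranks $\rho(e)$, in non-decreasing order of $c_e$. Among optimal plans, choose one minimizing $\sum\rho(e)x_e$. It exists because the feasible plans form finitely many compact polytopes.

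Take two orders $e,e'$ in periods $a+1,\dots,b$ with $\rho(e')<\rho(e)$. Let $\mu>0$ be the least margin between them. Transferring a positive amount of at most $\mu$ from $e$ to $e'$ keeps the plan in the corridor and keeps $e'$ eligible. The cost does not rise, and $\sum\rho(e)x_e$ falls.

If $x_e>q_e$, a small transfer also keeps $e$ eligible. If $x_e=q_e\le\mu$, we may transfer the whole order and select the zero-threshold tier in its period. Both cases contradict the choice of plan, so $x_e=q_e>\mu$. Designating the order of least rank as the lead gives both assertions. ∎

In particular, if all corridor endpoints and thresholds are multiples of $1/\nu$, then so are the quantities of this plan.

### 2.4. Computational model

Operation counts refer to exact additions, subtractions, multiplications and comparisons. "Polynomial time" refers to the Turing model with rational data in binary. The lower bounds concern deciding whether the optimum is at most a given budget. We use two hypotheses.

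- **Exponential Time Hypothesis (ETH).** For some $\gamma>0$, satisfiability of 3-CNF formulas with $v$ clauses cannot be decided in $O(2^{\gamma v})$ time. This is equivalent to the usual statement in terms of variables (Impagliazzo et al., 2001).
- **Circuit hypothesis.** For some $\gamma>0$ and *all* sufficiently large $v$, every Boolean circuit deciding satisfiability of 3-CNF formulas with at most $v$ clauses has at least $2^{\gamma v}$ gates.

The second is the non-uniform, almost-everywhere strengthening of the first. We use it because an arbitrary set of thresholds may be undecidable and may be dense only at rare sizes.

## 3. An algorithm polynomial in the local density

We remove the threshold values one at a time, starting with the smallest. The resulting subproblems may have exponentially many endpoints, but they fall into few classes with identical solutions.

### 3.1. Blocks

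A *lead* $s$ is now one of three things: a tier marked *open*, whose quantity must be at least $q_s$; a tier marked *fixed*, whose quantity must equal $q_s$; or the empty lead $\varnothing$. Put $q_\varnothing=c_\varnothing=0$ and $Q_{m+1}=\infty$.

Let $1\le j\le m+1$ and $a<b$. A *$j$-block with lead $s$* from $(a,y)$ to $(b,y')$ is a plan for periods $a+1,\dots,b$ that stays in the corridor, has $Y_a=y$ and $Y_b=y'$, and satisfies three conditions.

- **(B1)** If $s\ne\varnothing$, it is selected in one of these periods with an allowed quantity. It counts as an order, even if this quantity is zero, and has *weight* zero.
- **(B2)** Every other order $e$ has $x_e=q_e\ge Q_j$. Such an order is *ordinary* and has weight $q_e$.
- **(B3)** Between any two orders there is a boundary whose margin is less than the larger of their weights.

Given the endpoints and the lead, the set of ordinary tiers determines the block. Let $V_j^s(a,y;b,y')$ be the least cost of such a block, or $+\infty$ if there is none.

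**Proposition 3.1 (Decomposition).** Form a graph on the nodes $(t,L_t)$ and $(t,U_t)$. For $a<b$, give the arc from $(a,y)$ to $(b,y')$ the length $\min_sV_1^s(a,y;b,y')$. A shortest path from $(0,0)$ to $(n,L_n)$ yields an optimal plan.

*Proof.* Concatenating the blocks on a path gives a feasible plan of the same cost. Conversely, the boundaries of margin zero cut the plan of Lemma 2.1 into 1-blocks with open or empty leads. ∎

### 3.2. A recurrence over threshold values

An $(m+1)$-block has no ordinary order, so $V_{m+1}^s$ can be evaluated directly in $O(n)$ operations.

For $j\le m$, a *$j$-link* is a $j$-block with empty lead and at most one order of threshold $Q_j$. Let $W_j$ be the least cost of a $j$-link. For the same endpoints on both sides,
$$W_j=\min\big\{V_{j+1}^s:\ s=\varnothing,\ \text{or $s$ is fixed and }q_s=Q_j\big\}.\tag{1}$$
Indeed, the order of threshold $Q_j$ can be regarded as a fixed lead. Changing its weight from $Q_j$ to zero does not affect (B3), because all other orders have larger weight.

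Call $(t,z)$ *$j$-near* if $z\in[L_t,U_t]$ and its margin is less than $Q_j$.

**Lemma 3.2 (Recurrence).** For $j\le m$, the value $V_j^s(a,y;b,y')$ is the minimum of the following terms, in which $(t,z)$ ranges over the $j$-near points with $a<t<b$:

1. $V_{j+1}^s(a,y;b,y')$ if $s\ne\varnothing$, and $W_j(a,y;b,y')$ if $s=\varnothing$;
2. $W_j(a,y;t,z)+V_j^s(t,z;b,y')$, where $z-y\in S_j$;
3. $V_j^s(a,y;t,z)+W_j(t,z;b,y')$, where $y'-z\in S_j$.

*Proof.* Every finite term is the cost of a $j$-block with lead $s$. Only (B3) for orders on opposite sides of $t$ needs checking. One such order lies in the link and has weight at least $Q_j$, which exceeds the margin at $t$.

Conversely, take a cheapest block. Suppose first that no inner boundary is $j$-near. By (B3), at most one order has weight at most $Q_j$. If $s\neq\varnothing$, that order is the lead, and we have a $(j+1)$-block. If $s=\varnothing$, we have a $j$-link. The first term covers both cases.

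Otherwise, consider the part before the first inner $j$-near boundary and the part after the last. They share no period, so one of them does not contain the lead. That part has no inner $j$-near boundary and is therefore a $j$-link. Its total quantity lies in $S_j$. The remainder is a $j$-block with lead $s$, so a term of the second or third kind applies. ∎

The calls needed in Proposition 3.1 have endpoints of margin zero. By induction, every call that they generate at level $j$ has $j$-near endpoints.

### 3.3. Equivalent subproblems

A $j$-near value at boundary $t$ lies in one of the two *windows* $[L_t,L_t+Q_j)$ and $(U_t-Q_j,U_t]$. If it lies in both, assign it to the first. Define
$$\Theta_j=\{L_t,\ U_t,\ L_t+Q_i,\ U_t-Q_i:\ 0\le t\le n,\ j\le i\le m\}.$$
Consider a call at level $j\le m$ whose endpoints $y,y'$ have windows $J,J'$. Associate with it the three sorted lists
$$(\Theta_j-S_j)\cap J,\qquad(\Theta_j+S_j)\cap J',\qquad(q_s+S_j)\cap(J'-J),\tag{2}$$
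where $s=\varnothing$ for a call of $W_j$. The first two lists have $O(nm\lambda)$ entries, and the third has $O(\lambda)$.

The *key* of the call records the function called, the data $j,s,a,b,J,J'$, and the positions of $y$, $y'$ and $y'-y$ in the three respective lists. A position specifies the entry that the number equals or the open gap that contains it.

**Lemma 3.3 (Invariance).** Two calls with the same key admit the same sets of ordinary tiers. They also have the same value after $c_s(y'-y)$ is subtracted, and the same minimizing sets.

*Proof.* Fix a candidate set of ordinary tiers, with total quantity $\Delta\in S_j$. Suppose that $s\ne\varnothing$. Before the lead we have $Y_t=y+\Delta_t$, and from the lead onward we have $Y_t=y'-\Delta_t$. In both cases $\Delta_t\in S_j$ does not depend on $y$ or $y'$. The lead has quantity $y'-y-\Delta$. If $s=\varnothing$, then $Y_t=y+\Delta_t$ throughout, and we require $y'-y=\Delta$.

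The corridor constraints and (B3) depend only on comparisons of the $Y_t$ with elements of $\Theta_j$. The remaining constraint compares $y'-y$ with $q_s+\Delta$. Thus each test compares $y$, $y'$ or $y'-y$ with a number that either belongs to the corresponding list in (2) or lies outside the corresponding interval $J$, $J'$ or $J'-J$. In both cases the key determines the outcome.

Finally, the block costs $c_s(y'-y)+\sum_e(c_e-c_s)q_e$, where the sum is over the ordinary tiers. ∎

### 3.4. Constructing the lists and bounding the running time

The sets $S_j$ may be exponential, so the lists must be built without enumerating them.

**Lemma 3.4 (Local enumeration).** For any $j\le m$ and $w$, the set $S_j\cap[w,w+Q_j]$ can be listed in $O(P^2\lambda\log(2P\lambda))$ operations.

*Proof.* Put $S_{m+1}=\{0\}$. For $j\le i\le m+1$, let
$$R_i=S_i\cap\Big[w-\sum_{j\le l<i}n_lQ_l,\ \ w+Q_j\Big].$$
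The required set is $R_j$. Every element of $R_i$ is an element of $R_{i+1}$ plus $zQ_i$ for some integer $0\le z\le n_i$. So $R_i$ is obtained from $R_{i+1}$ by translating, clipping and sorting.

For $i\le m$, the defining interval has length at most $(P+1)Q_i$, which gives $|R_i|\le(P+2)\lambda$. Since $\sum_i(n_i+1)\le2P$, only $O(P^2\lambda)$ numbers are generated. ∎

**Theorem 3.5 (Exact algorithm).** In the model of Section 2.1, under either terminal policy, an optimal plan can be found in
$$O\big((m^3Pn^5\lambda^3+mP^3n^2\lambda)\log(2P\lambda)\big)$$
operations. For rational data, the running time is polynomial in the input length and $\lambda$.

*Proof.* All the lists (2) can be built with $O(mPn^2)$ applications of Lemma 3.4. This accounts for the second term.

Evaluate (1) and Lemma 3.2 recursively. The recursion terminates because each call shortens the interval, raises the level, or passes from $V_j$ to $W_j$. When a key is first evaluated, store in a balanced tree its value minus $c_s(y'-y)$, together with a minimizing set of ordinary tiers. By Lemma 3.3, this record answers every later call with that key.

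For fixed $j,s,a,b,J,J'$, the lists define $O(nm\lambda)$ lines in the $(y,y')$-plane. The key is constant on each face of their arrangement, and there are $O(n^2m^2\lambda^2)$ faces of all dimensions. Hence there are $O(m^3Pn^4\lambda^2)$ keys for the functions $V$, and $O(m^3n^4\lambda^2)$ for the functions $W$.

An evaluation of $V$ has $O(n\lambda)$ terms. Its candidate points $z$ are read from the third list in (2) with $s=\varnothing$. An evaluation of $W$ has $O(P)$ terms. Each term needs $O(\log(2P\lambda))$ operations for its key searches, or $O(n)$ operations at level $m+1$. Storing a minimizing set takes $O(n)$ operations. These counts give the first term of the bound, which also covers the shortest path of Proposition 3.1.

Every coordinate in a call is a corridor endpoint plus a signed sum of at most $n$ elements of $S_1$. Every finite stored value has the form $\sum(c_e-c_s)q_e$. Rational numbers therefore keep polynomial length. ∎

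The algorithm does not need to know $\lambda$.

## 4. Dense threshold lists encode exact cover

An *exact cover instance* here consists of a ground set $\{1,\dots,k\}$ and a list of nonempty subsets of size at most three, with each element in at most four subsets. The question is whether some of the subsets partition the ground set.

A 3-CNF formula with $v$ clauses reduces to such an instance with $k\le7v$. For a variable with $r$ occurrences, take a cycle on $2r$ new elements, and label its edges alternately true and false. Every edge is a subset. Add one element for each clause. Assign to each occurrence its own edge, with the label that satisfies it, and add the union of that edge and the clause element as another subset. An exact cover uses edges of a single label on each cycle and covers each clause through a satisfied literal. Conversely, a satisfying assignment gives such a cover.

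### 4.1. Extracting small differences

A *word* $X$ is a finite sequence of thresholds, called its *letters*, and $\sigma(X)$ is their sum. Its *prefix sums* include $0$ and $\sigma(X)$.

Given words $X_0,\dots,X_k$ and a set $Z\subseteq\{1,\dots,k\}$, let $X_Z$ be the concatenation of the $X_i$ with $i\in Z$, in increasing order. Let $X_Z'$ consist of $|Z|$ copies of $X_0$. Let $\Phi_Z$ be the set of all differences $u'-u$, where $u'$ is a prefix sum of $X'_Z$ and $u$ is a prefix sum of $X_Z$.

A *kit of order $k$* consists of an integer $N\ge1$, rationals $q,\delta>0$ with $48N\delta\le q$, words $X_0,\dots,X_k$, and some pairs of words called *spacers*. Every word has at most $N$ letters, each at least $q$. We require two properties.

- **(K1)** The numbers $\varepsilon_i=\sigma(X_i)-\sigma(X_0)$, for $1\le i\le k$, are positive and satisfy $4\sum_i\varepsilon_i\le\delta$. If $\sum_iz_i\varepsilon_i=0$ with integers $|z_i|\le3$, then all $z_i$ vanish.
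- **(K2)** For every $Z$ with $1\le|Z|\le3$, some spacer $(C,C')$ has a difference $\theta=\sigma(C)-\sigma(C')$ with $|\theta|\le q/4$ whose distance from $\Phi_Z$ exceeds $6N\delta$.

The numbers $\varepsilon_i$ will record which elements have been covered. The spacers will keep two alternative runs of orders apart.

**Lemma 4.1 (Density gives a kit).** Suppose that a list of $N$ rational thresholds has local density at least $4000N^3k7^k$. Then there is a kit of order $k$ with letters from the list, whose encoding length is polynomial in that of the list.

*Proof.* Let $q=Q_j$ attain the local density. Some interval of length $q/4$ contains at least $1000N^3k7^k$ elements of $S_j$. Each is the sum of a word with at most $N$ letters, all at least $q$.

Sort these elements and form $17N^2$ consecutive groups of $48Nk7^k$ elements each. Let $\Delta>0$ be the least diameter of a group, and put $\delta=\Delta/(12N)$. Then $48N\delta=4\Delta\le q$.

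Let $C_g$ be a word for the first element of group $g$, and take the pairs $(C_g,C_1)$ as spacers. Their differences lie in $[0,q/4]$ and are pairwise more than $\Delta=12N\delta$ apart. So each element of $\Phi_Z$ is within $6N\delta$ of at most one of them. Since $|\Phi_Z|\le(3N+1)^2<17N^2$, property (K2) holds.

Cut the range of a narrowest group into $48Nk$ equal intervals. One of them has at least $7^k$ elements, and its length is $\delta/(4k)$. Let $X_0$ be a word for its least element. Choose $\varepsilon_1,\dots,\varepsilon_k$ successively among the at least $7^k-1$ positive differences from that element. When $l<k$ have been chosen, a relation with coefficients in $[-3,3]$ excludes at most $3\cdot7^l<7^k-1$ values. Hence the choice can be completed, and (K1) holds.

The kit has $O(N^2+k)$ words, each drawn from the list, and $7^k\le\lambda\le2^N$. This gives the length bound. ∎

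### 4.2. Two separated words

**Lemma 4.2 (Separation).** Given a kit and a set $Z$ with $1\le|Z|\le3$, one can construct in polynomial time two words $A,A'$ from its letters such that
$$\sigma(A)-\sigma(A')=\varepsilon(Z):=\sum_{i\in Z}\varepsilon_i.$$
Moreover, a prefix sum of $A$ and a prefix sum of $A'$ differ by more than $2\delta$, unless both prefixes are empty or both are complete.

*Proof.* Take the spacer $(C,C')$ given by (K2). As long as the two words have prefixes, not both empty, whose sums differ by at most $3\delta$, delete those prefixes. Since $q>3\delta$, each deletion shortens both words, so there are at most $N$ deletions.

Call the remaining words $E,E'$, and put $\theta'=\sigma(E)-\sigma(E')$. Then $|\theta'-\theta|\le3N\delta$. Hence $\theta'$ is more than $3\delta$ from $\Phi_Z$, and
$$|\theta'|+\varepsilon(Z)\le q/4+3N\delta+\delta<q/2.\tag{3}$$
Since $0\in\Phi_Z$, we have $0<|\theta'|<q$, so neither word is empty. Writing a bar for reversal, define
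$$A=E\,X_Z\,\overline{E'},\qquad A'=E'\,X'_Z\,\overline{E}.$$
Their sums differ by $\varepsilon(Z)$.

Call a prefix *early* if it is a proper prefix of the first factor, *late* if it includes a letter of the third factor, and *middle* otherwise. By (3), the corresponding junctions between factors of $A$ and $A'$ are less than $q/2$ apart. Every letter is at least $q$, so prefixes of different kinds have sums more than $q/2>2\delta$ apart. Three cases remain.

- Two early prefixes, not both empty, have sums more than $3\delta$ apart because the deletions have stopped.
- Two middle prefixes have sums that differ by $\theta'$ minus an element of $\Phi_Z$. This exceeds $3\delta$ in absolute value.
- Two late prefixes have sums $\sigma(A)-u'$ and $\sigma(A')-u$, where $u$ and $u'$ are prefix sums of $E$ and $E'$. Unless $u=u'=0$, they differ by more than $3\delta-\varepsilon(Z)\ge2\delta$. ∎

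### 4.3. The lot-sizing instance

Call an instance *restricted* if it has one positive threshold per period, zero holding costs, a constant regular price, discounted prices that do not increase over time, and bounds $B_t=D_n-D_t$. These bounds impose nothing beyond zero terminal inventory. Since $B_n=0$, the two terminal policies agree.

**Proposition 4.3 (Reduction).** From a kit of order $k$ and an exact cover instance with at most $k$ elements, one can construct in polynomial time a restricted instance and a budget $\Gamma$. All its positive thresholds are letters of the kit. Its optimum is at most $\Gamma$ if and only if an exact cover exists.

*Proof.* By discarding unused words, assume that there are exactly $k$ elements.

*Periods and demands.* Each subset $Z_g$ receives a *stage* of consecutive periods. Let $A_g,A_g'$ be its words from Lemma 4.2. Sort the proper prefix sums of both words, together with $\sigma(A'_g)$, as
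$$0=w_0<w_1<\dots<w_r=\sigma(A_g').$$
Consecutive values are more than $2\delta$ apart. Say that a letter *starts* at the sum of the letters preceding it in its word. Two letters start at $w_0$, and exactly one starts at each of $w_1,\dots,w_{r-1}$.

Create one period for each letter, with that letter as its threshold, in order of starting point. *Step $i$* of the stage consists of the period or periods whose letters start at $w_i$. Put $O_g=\sum_{g'<g}\sigma(A'_{g'})$. Demand occurs only in the last period of each step, and cumulative demand after step $i$ is $O_g+w_{i+1}$. Finally, add $\sum_{i=1}^k\varepsilon_i$ to the demand of the last period of the horizon.

A *pure* plan chooses one word in every stage, orders exactly its letters, and orders nothing else. By (K1), it enters stage $g$ with cumulative purchases in $[O_g,O_g+\delta]$. After step $i$, it has bought within the stage the least prefix sum of its word that exceeds $w_i$, which is at least $w_{i+1}$.

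A pure plan is therefore feasible exactly when its total equals $D_n$, that is, when
$$\sum_{g:\ A_g\text{ chosen}}\varepsilon(Z_g)=\sum_{i=1}^k\varepsilon_i.$$
Each element is covered between zero and four times. By (K1), the equation holds exactly when the chosen subsets form an exact cover.

*Prices.* We choose positive discounted prices so that the two words of stage $g$ have the same cost $\Gamma_g$, and so that every period $t$ satisfies
$$\delta c_t>\sum_{t'\text{ in a later step}}c_{t'}q_{t'}.\tag{4}$$
The sum includes all later stages.

Work backward through the steps. Let $\Sigma$ be the right-hand side of (4), and put $\pi=\lfloor\Sigma/\delta\rfloor+1$. A one-period step receives the price $\pi$. In step $0$, give both periods the price $\pi$, and then raise one of the two prices until the two words cost the same. Place the more expensive period first.

Every threshold exceeds $\delta$, so (4) makes the prices non-increasing. Let $\nu$ be a common denominator of the thresholds and $q_{\max}$ the largest threshold. Each product $c_tq_t$ is a multiple of $1/\nu$, and each step multiplies $\Sigma+1$ by $O(1+q_{\max}+q_{\max}/\delta)$. The prices therefore have polynomial length.

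Put $\Gamma=\sum_g\Gamma_g$, which is the cost of every pure plan. Set the regular price to $1+\max\{c_1,\nu\Gamma\}$.

*Correctness.* An exact cover gives a feasible plan of cost $\Gamma$. Conversely, suppose that the optimum is at most $\Gamma$. By Lemma 2.1, some optimal plan has all quantities in $\nu^{-1}\mathbb Z$. It cannot afford a regular-price order, so each of its orders reaches the threshold. We show that it is pure.

Scan the steps in time order. In step $0$ of each stage, choose a word whose first letter is ordered, and follow that word through the stage. Say that the scan *fails* at step $0$ if both periods are empty. Say that it fails at a later step if that step belongs to the chosen word and is empty.

Suppose that the first failure is at step $i$ of stage $g$. The chosen letters before it are all ordered, and their thresholds sum to at most $O_g+w_i+\delta$. Cumulative demand after the step exceeds $O_g+w_i+2\delta$, and nothing is bought during the step. So earlier steps bought more than $\delta$ units in addition to these thresholds. By (4), those units cost more than the sum of $c_tq_t$ over the failing step and all later steps. The plan thus costs more than a pure completion of the choices already made, which costs $\Gamma$. This is a contradiction.

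Hence the scan never fails, and the plan orders every letter of one word in every stage. Those thresholds alone cost $\Gamma$. All prices are positive, so nothing else is bought. The plan is pure and feasible, and it gives an exact cover. ∎

## 5. Classification of threshold menus

### 5.1. The criterion

A *menu* is any nonempty set $T$ of positive rationals. Let $\mathrm{LS}(T)$ be the problem of Section 2.1 under the promise that all positive thresholds belong to $T$. Each period may use any finite subset of $T$.

Let $\Lambda_T(\ell)$ be the largest local density of a list from $T$ with encoding length at most $\ell$, where repeated entries are written out. Set it to $1$ if there is no such list.

**Theorem 5.1 (Classification).** Let $T$ be any menu.

1. If $\Lambda_T$ is bounded by a polynomial, then $\mathrm{LS}(T)$ is solvable in polynomial time.
2. Otherwise, under the circuit hypothesis, $\mathrm{LS}(T)$ has no polynomial-time algorithm, even for restricted instances.

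*Proof.* The first assertion follows from Theorem 3.5.

For the second, suppose that a polynomial algorithm exists, and fix an integer $K>5$. There are arbitrarily large $\ell$ with $\Lambda_T(\ell)\ge\ell^K$. A list attaining this value has $N\le\ell$ entries. Put $k=\lfloor(K-5)\log_7\ell\rfloor$. For large $\ell$ we have $4000N^3k7^k\le\ell^K$, so Lemma 4.1 supplies a kit of order $k$.

Hard-wire this kit into the reduction of Proposition 4.3, and compose it with the reduction from 3-SAT and with the assumed algorithm. This gives a circuit for formulas with at most $v=\lfloor k/7\rfloor$ clauses. Its size is at most $\ell^c$, where $c$ does not depend on $K$. Since $\log\ell=O(v/K)$, the size is $2^{O(cv/K)}$. For large $K$, this contradicts the circuit hypothesis at arbitrarily large $v$. ∎

### 5.2. Examples

Table 1 applies the criterion. Its negative entries assume the circuit hypothesis.

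**Table 1.** Local density and tractability of some menus.

| Menu | Local density | Polynomial time |
|---|---|---|
| A fixed set of $m$ values | $\lambda\le(P+1)^{m-1}$ | yes |
| A divisibility chain | $\lambda=1$ | yes |
| At most $r$ significant decimal digits, $r$ fixed | $\lambda\le10^r$ | yes |
| Fibonacci numbers | $\lambda\le2P+2$ | yes |
| Powers of a non-integer rational $\beta>1$ | $\Lambda_T(\ell)\ge2^{\Omega(\sqrt\ell)}$ | no |
| Powers of 2 together with powers of 3 | $\Lambda_T(\ell)\ge2^{\Omega(\sqrt\ell)}$ | no |

*The first three rows.* Within an interval $[w,w+Q_j)$, the counts of the larger thresholds determine the count of $Q_j$, which gives the first bound. In a divisibility chain, $S_j\subseteq Q_j\mathbb Z$. In the third row, if $10^{e+r-1}\le Q_j<10^{e+r}$, then $S_j\subseteq10^e\mathbb Z$.

*Fibonacci numbers.* Let $Q_j=F_k$, and let $\varphi$ be the golden ratio. With $F_{-1}=1$ and $F_0=0$, every $i\ge0$ satisfies
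$$F_{k+i}=F_iF_{k+1}+F_{i-1}F_k,\qquad|F_i-\varphi F_{i-1}|\le\varphi.$$
So each element of $S_j$ equals $uF_{k+1}+vF_k$ for integers with $|v-u/\varphi|\le P$. Requiring it to lie in $[w,w+F_k)$ confines $u(F_{k+1}/F_k+1/\varphi)$ to an interval of length $2P+1$. This leaves at most $2P+2$ values of $u$, and each admits at most one $v$.

*Non-integer ratios.* Write $\beta=a/b$ in lowest terms, with $b\ge2$. Take $a-1$ copies of each of $1,\beta,\dots,\beta^{k-1}$. The $a^k$ sums are distinct, because the lowest nonzero coefficient of an integer relation among these powers is divisible by $a$. They lie in an interval of length $O(\beta^k)$, so some unit interval holds $\Omega(b^k)$ of them. The list has encoding length $O(k^2)$.

*Two bases.* Take $2^k,\dots,2^{3k}$ and $3^k,\dots,3^{k+r-1}$, where $r=\lfloor k/2\rfloor$. The $2^r$ subset sums of the powers of three equal $3^k$ times distinct integers below $3^r\le2^k$. They are therefore distinct modulo $2^k$, and they are smaller than $2^{3k}$. Adding a subset of the listed powers of two moves each into $[2^{3k},2^{3k}+2^k)$. Thus $\lambda\ge2^r$, again with encoding length $O(k^2)$. Under the hypothesis, the union of two tractable menus can therefore be intractable.

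### 5.3. Unrestricted thresholds and the exponent $m$

An explicit kit removes the need for the circuit hypothesis.

**Corollary 5.2.** Consider restricted instances whose thresholds are integers with at most two nonzero binary digits.

1. The problem is NP-hard.
2. Under ETH there is $\gamma'>0$ such that, for every sufficiently large fixed $m$, instances of length $\ell$ with at most $m$ distinct positive thresholds cannot be solved in $O(\ell^{\gamma' m})$ time.

*Proof.* For integers $k,r\ge1$, put
$$N=4^{r-1},\qquad\delta=4^{k+1},\qquad\theta=8N\delta,\qquad q=8\theta.$$
Let $X_0$ consist of $N$ copies of $q$. Write $i-1=rj+s$ with $0\le s<r$. Let $X_i$ consist of $4^s$ copies of $q+4^{rj}$ and $N-4^s$ copies of $q$. Then $\varepsilon_i=4^{i-1}$, which satisfies (K1).

Every $\Phi_Z$ is contained in $q\mathbb Z+[-\delta,0]$. So the single spacer formed by the one-letter words $q+\theta$ and $q$ satisfies (K2). This kit has at most $\lceil k/r\rceil+2$ distinct letters, each with at most two nonzero binary digits.

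For $r=1$, Proposition 4.3 is a polynomial reduction from 3-SAT. For $r=\lceil k/(m-2)\rceil$, it produces an instance with at most $m$ distinct thresholds in time $(k2^{k/m})^{O(1)}$, with an absolute constant in the exponent. An $O(\ell^{\gamma' m})$ algorithm would then decide formulas with $v$ clauses in time $2^{O((\gamma'+1/m)v)}$ times a polynomial in $v$. This contradicts ETH for small $\gamma'$ and large $m$. ∎

The first assertion settles the period-dependent case left open by Papadopoulos (2026a). The second shows that, under ETH, the exponent $m+2$ of that paper cannot be replaced by $o(m)$.

## 6. Discussion and conclusions

For all-units discounts, an exponential set of threshold sums need not make the problem hard. It is enough that, at every threshold size $q$, few sums of thresholds of size at least $q$ fall in a window of width $q$. Under the circuit hypothesis, this condition describes exactly the menus that admit a polynomial algorithm. The algorithm allows arbitrary prices and inventory bounds, while the lower bound needs only non-increasing prices and zero terminal inventory. The same criterion therefore governs every class of instances between these two.

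The converse concerns menus, whose values may be reused and may be offered selectively. It does not say that each individual dense list is hard. Reuse matters: a list without repetitions in which each value is at least twice the previous one has $\lambda=1$, although the powers of $5/2$ form a dense menu. The polynomial in Theorem 3.5 also has high degree. The critical-grid method has the better bound for small $m$, and we have not implemented our algorithm.

Two cases remain unclassified. The first is a single price table used in every period, which our reduction does not produce. The second is the model with order capacities, in which a cheap order may be unable to absorb another and Lemma 2.1 fails.
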